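# On the sample-mean barrier in density estimation for long-memory moving averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall and Hart (1990) and Mielniczuk (1997) showed that, for a long-memory moving average, the mean integrated squared error (MISE) of a kernel density estimator contains a multiple of the variance of the sample mean, whatever the bandwidth. We determine how much an arbitrary estimator can gain on this term when the mean is unknown. For all regularly varying long-memory coefficients the gain is at most a factor $\exp\{o(\sqrt{\log n})\}$, provided the innovations satisfy a mixture condition which covers all gamma densities and all densities of bounded variation. The bound is exact. For exponential and similar one-sided innovations, every factor of this form is gained, for a suitable known coefficient sequence, by a translated kernel estimator which does not use the innovation law.

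*Keywords:* Kernel estimator; Long-range dependence; Minimax lower bound; Nonregular model; Slow variation

## 1. Introduction

Let $X_1,\dots,X_n$ be observed from the stationary moving average

$$X_t=\mu+\sum_{j\ge0}b_j\zeta_{t-j},\qquad b_j=L(j)j^{-(1+\theta)/2}\quad(j\ge1),\tag{1.1}$$

where $0<\theta<1$, $L$ is slowly varying, and the $\zeta_t$ are i.i.d. with mean 0 and variance 1. The usual estimator of the density $f$ of $X_1$ is

$$f_n(x)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{h_n}\Big),\qquad h_n\to0.$$

Write $f_n^0$ for the same estimator computed from $n$ independent draws from $f$, and put $v_n=\operatorname{Var}(\bar X_n)$. Suppose that

$$E|\zeta_0|^3<\infty,\qquad |Ee^{iu\zeta_0}|\le C(1+|u|)^{-\delta}\quad\text{for some }\delta>0.\tag{1.2}$$

Extending Hall and Hart (1990), Mielniczuk (1997, Corollary 1) proved that, for a symmetric, bounded, compactly supported density $K$,

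$$\operatorname{MISE}(f_n)=\operatorname{MISE}(f_n^0)+v_n\int f'^2+o(v_n).\tag{1.3}$$

Thus no bandwidth gives a MISE of smaller order than $v_n$. Can another estimator do better, and by how much?

The earlier results closest to this question concern estimation of $\mu$. Under conditions on the spectral density, the best linear unbiased estimator gains only a constant factor on $\bar X_n$ (Adenstedt, 1974; see Ginovyan, 2026, for a survey). A large class of M-estimators is equivalent to $\bar X_n$ to first order (cf. Koul and Surgailis, 1997). Bounds for arbitrary estimators follow from local asymptotic normality, studied by Hallin et al. (1999) for regression with fractional ARIMA errors and by Takabatake et al. (2025) for Gaussian processes. That theory needs finite Fisher information. It excludes the exponential law, which is the first example given by Mielniczuk for (1.2). For independent exponential data the mean squared error of $\bar X_n$ can be improved by a factor of order $n$ (Ibragimov and Has'minskii, 1981), so one might expect to gain a power of $n$ in (1.3) as well.

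We show that this is impossible, and we find the exact limit. Let $f_\mu$ be the marginal density in (1.1), and define

$$R_n=\inf_{\hat f}\ \sup_{|\mu|\le1}E\int(\hat f-f_\mu)^2 .$$

The infimum is over all estimators, which may use $(b_j)$ and the innovation law. A lower bound for $R_n$ therefore holds in every larger model.

Theorem 1 in Section 2 states that $R_n\ge v_n\exp\{-o(\sqrt{\log n})\}$ under a mixture condition on the innovations. Nothing beyond (1.1) is assumed about the coefficients: they need not be monotone or smooth, and the filter need not be invertible. Theorem 2 shows that, for innovations with a sharp endpoint, every gain permitted by Theorem 1 occurs for some known coefficient sequence. In Section 3 we realize these gains by translating $f_n$, and we contrast them with the case of finite Fisher information.

## 2. Main results

Consider the following two conditions on the innovations.

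**B1.** There is a random element $U$ such that the conditional law of $\zeta_0$ given $U$ has a density with finite Fisher information for location $I(U)$, and $EI(U)^a<\infty$ for some $0<a\le1/2$.

**B2.** There are $x_0\in\mathbb R$, $c>0$ and $0<\alpha<2$ such that $\zeta_0\ge x_0$ a.s. and $P(\zeta_0\le x_0+x)\ge cx^\alpha$ for $0<x\le1$.

**Theorem 1.** *Assume (1.1) and B1. For every $\varepsilon>0$ and all sufficiently large $n$,*

$$R_n\ge v_n\exp(-\varepsilon\sqrt{\log n}).$$

**Theorem 2.** *Let $0<\theta<1$, a slowly varying function $L_0$ and a positive sequence $\varepsilon_n\to0$ be given. There are positive decreasing coefficients $b_j\sim L_0(j)j^{-(1+\theta)/2}$ and estimators $\hat\mu_n$, which use these coefficients but not the innovation law, such that*

$$\sup_{\mu\in\mathbb R}E(\hat\mu_n-\mu)^2=o\big(v_n\exp(-\varepsilon_n\sqrt{\log n})\big)$$

*whenever B2 holds and $E|\zeta_0|^3<\infty$.*

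**Remark 2.1.** (a) A smooth dyadic partition of unity at the endpoint writes a gamma density of shape $\alpha$ as a mixture with weights $O(2^{-k\alpha})$ and Fisher informations $O(4^k)$. Hence B1 holds for all gamma laws, and in the same way for the uniform law. A density of bounded variation is a mixture of uniform densities on the components of its superlevel sets. The mean reciprocal length of these components is half the total variation, so B1 holds here too. Condition B2 covers the uniform law and the gamma laws of shape less than 2.

(b) B1 gives $|Ee^{iu\zeta_0}|\le E\min(1,I(U)^{1/2}/|u|)\le C|u|^{-2a}$, which is the second condition in (1.2). Under that condition the characteristic function of $X_1$ decreases faster than any power. Thus $f$ has square integrable derivatives of all orders.

We use Karamata's theorems and Potter's bounds freely (Bingham et al., 1987). The letters $c,C$ denote positive constants not depending on $n$, and $n$ is taken sufficiently large. Put $d=(1-\theta)/2$ and $b_j=0$ for $j<0$. Then

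$$v_n\asymp nb_n^2,\qquad B(\sigma):=\sum_jb_je^{-\sigma j}\sim\Gamma(d)\sigma^{-d}L(1/\sigma)\quad(\sigma\downarrow0).\tag{2.1}$$

Let $\mathbf 1=(1,\dots,1)'\in\mathbb R^n$. For $w\in\mathbb R^n$ and $s\in\mathbb Z$ define

$$\mathbf b_s=(b_{1+s},\dots,b_{n+s})',\qquad c_s(w)=\mathbf b_s'w,\qquad W(\sigma)=\sum_{t=1}^nw_te^{\sigma t}.$$

Thus $c_s(w)$ is the coefficient of $\zeta_{-s}$ in $\sum w_tX_t$. It vanishes for $s<-n$, and

$$W(\sigma)B(\sigma)=\sum_sc_s(w)e^{-\sigma s},\qquad \operatorname{Re}\sigma>0.\tag{2.2}$$

Finally, let $\tau_s=e^{-2s/n^2}$ and $\|w\|_*^2=\sum_s\tau_sc_s(w)^2$. By (2.2), $\|\cdot\|_*$ is a norm.

We prove Theorem 1 by disguising a change of $\mu$ as a shift of the innovations. Lemmas 1–3 show that an unbiased linear statistic of polynomially bounded variance must put weight on every long stretch of the past. Lemma 4 selects a stretch on which the innovations with large $I(U)$ do little harm. The first lemma is the source of the square root.

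**Lemma 1.** *For every $A\ge1$ there is $\kappa>0$ with the following property. Let $N\ge1/\kappa$ and $0<r\le\kappa$. If $W$ and $Q$ are any entire functions bounded by $\exp(AN^2)$ on $|\sigma|\le r$, and $W(0)=1$, then*

$$\max_{re^{-N}\le\sigma\le r}\,|W(\sigma)-Q(\sigma)/B(\sigma)|\ge\kappa .$$

**Proof.** Otherwise there is a sequence along which $N\to\infty$, $r\to0$ and the maximum tends to 0. Since $B(0+)=\infty$, we may add a bounded constant to $Q$ and assume $|Q(0)|\ge1$.

For $x\le0$ let $m_W(x)=\log\max_{|\sigma|=re^x}|W(\sigma)|$, and define $m_Q$ likewise. By the three circles theorem these functions are convex. They are also nondecreasing, with values in $[0,2AN^2]$. Their right derivatives on $[-N,-N/2]$ therefore lie in $[0,4AN]$. Consequently this interval contains a subinterval $[x_1-2,x_1+2]$ on which both derivatives increase by at most $100A$.

Put $r_1=re^{x_1}$, $k=\lfloor m_W'(x_1)\rfloor$, $l=\lfloor m_Q'(x_1)\rfloor$, and

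$$W_1(z)=W(r_1z)z^{-k}e^{-m_W(x_1)},\qquad Q_1(z)=Q(r_1z)z^{-l}e^{-m_Q(x_1)}.$$

These functions are bounded by $e^{200A+2}$ on the annulus $e^{-2}<|z|<e^2$, and have maximum modulus 1 on the unit circle. By Montel's theorem they converge along a subsequence to analytic functions $W_\infty$ and $Q_\infty$, neither of which vanishes identically.

For real $z\in[1,2]$, divide $W(r_1z)-Q(r_1z)/B(r_1z)$ by $z^ke^{m_W(x_1)}\ge1$. For some $\gamma>0$ not depending on $z$ we get

$$W_1(z)-\gamma z^{l-k}Q_1(z)\frac{B(r_1)}{B(r_1z)}\longrightarrow0 .$$

The last ratio tends to $z^d$. Taking two points at which $W_\infty Q_\infty\ne0$, we see that the integer $l-k$ is eventually a constant $m$, and that $\gamma\to\gamma_\infty\in(0,\infty)$. Hence $W_\infty=\gamma_\infty z^{m+d}Q_\infty$ on $[1,2]$. This gives $z^d$ a single-valued meromorphic continuation to the annulus, which is impossible because $0<d<1/2$. □

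In Lemmas 3 and 4 we fix $\varepsilon,D>0$ and write

$$T=\exp(\varepsilon\sqrt{\log n}),\qquad\lambda=n^{-2D}.$$

**Lemma 2.** *For all $w\in\mathbb R^n$ and complex $|\sigma|\le1/n$, we have $|W(\sigma)|\le Cv_n^{-1/2}\|w\|_*$.*

**Proof.** Assume $\|w\|_*^2=v_n$. Put $\rho=e^{-1/n^2}$,

$$p(z)=\sum_tw_t(\rho z)^{n-t},\qquad \beta(z)=\sum_jb_j(\rho z)^j .$$

Then $p(z)\beta(z)=\sum_sc_s(w)(\rho z)^{n+s}$. Let $\langle\cdot\rangle$ denote the average over the unit circle with respect to the Poisson kernel at $z_0=e^{-2/n}$. This kernel is at most $Cn$. Parseval's identity and regular variation give

$$\langle|p\beta|^2\rangle\le Cnv_n,\qquad \langle|\beta|^2\rangle\le\sum_{j,k}|b_jb_k|z_0^{|j-k|}\le Cnv_n,\qquad|\beta(z_0)|^2\ge cnv_n .$$

By Jensen's inequality and subharmonicity of $\log|\beta|$,

$$\langle\log(1+|p|^2)\rangle\le\log\langle|\beta|^2+|p\beta|^2\rangle-\log|\beta(z_0)|^2\le C .$$

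The Fejér–Riesz theorem gives a polynomial $q$ of degree less than $n$, without zeros in the closed unit disc, such that $|q|^2=1+|p|^2$ on the circle. The function $\log|q|$ is nonnegative and harmonic in the disc, and at most $C$ at $z_0$. By Harnack's inequality it is bounded on the arc $|z|=z_0$, $|\arg z|\le1/n$. Each zero of $q$ contributes at most 1 to its outward radial derivative. Hence $|q|\le C$ for $z_0\le|z|\le1$, $|\arg z|\le1/n$.

By the maximum principle, $|p(z)|\le|q(z)|$ for $|z|\le1$, and $|p(z)|\le|z|^n|q(1/\bar z)|$ for $|z|\ge1$. The claim follows since $W(\sigma)=e^{\sigma n}p(e^{-\sigma}/\rho)$. □

**Lemma 3.** *Uniformly in $n\le S\le n^{3/2}$ and $w\in\mathbb R^n$,*

$$|\mathbf 1'w|\le\frac C{nb_n}\sum_{S\le s\le ST^2}|c_s(w)|+n^{-D}\|w\|_* .\tag{2.3}$$

**Proof.** By homogeneity it suffices to treat the case $\mathbf 1'w=1$, $\|w\|_*\le n^D$. Put $Q(\sigma)=\sum_{s<S}c_s(w)e^{-\sigma s}$. By Lemma 2 and the Cauchy–Schwarz inequality, $W$ and $Q$ are bounded by $n^{D+1}$ on $|\sigma|\le1/S$.

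Apply Lemma 1 with $r=1/S$, $N=\log T$ and $A=1+(D+1)/\varepsilon^2$. For some $\sigma\in[1/(ST),1/S]$,

$$|W(\sigma)B(\sigma)-Q(\sigma)|\ge\kappa B(\sigma)\ge cnb_n .$$

By (2.2), the left side is at most $\sum_{s\ge S}|c_s(w)|e^{-\sigma s}$. Since $\sigma\ge2/n^2$, the terms with $s>ST^2$ contribute at most

$$n^D\Big(\sum_{s>ST^2}e^{-\sigma s}\Big)^{1/2}\le Cn^{D+1}e^{-T/2}=o(1).$$

As $nb_n\to\infty$, (2.3) follows. □

The next lemma adapts the reweighting of leverage scores of Cohen et al. (2015). The shift structure of the vectors $\mathbf b_s$ lets us leave a whole stretch of weights unchanged.

**Lemma 4.** *Let $0<\eta<1$ and $J=2\lceil24/\eta\rceil+2$. There are weights $0<u_s\le\tau_s$ and a number $S\ge n$, with $ST^2\le nT^{2J}$, such that $u_s=\tau_s$ for $S\le s\le ST^2$ and*

$$u_s\mathbf b_s'G^{-1}\mathbf b_s\le\eta\quad\text{for all }s,\qquad\text{where }G=\sum_s(u_s+\lambda\tau_s)\mathbf b_s\mathbf b_s' .$$

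**Proof.** Put $S_j=nT^{2j}$ for $1\le j\le J$. Let $\varphi_j$ be the continuous function that is 1 at $S_j$, 0 at the other knots, linear between knots, and constant on $(-\infty,S_1]$ and on $[S_J,\infty)$. Then $\sum_j\varphi_j=1$. For $y\in[0,\infty)^J$ set

$$u_s=\tau_s\exp\Big(-\sum_jy_j\varphi_j(s)\Big).$$

Define $\tilde G(y)$ like $G$, but with the longer vectors $\tilde{\mathbf b}_s=(b_{1+s},\dots,b_{2n+s})'$. The numbers $\ell_s=u_s\tilde{\mathbf b}_s'\tilde G^{-1}\tilde{\mathbf b}_s$ have sum at most $2n$. Choose $y$ to minimize

$$\log\det\tilde G(y)+\frac{\eta n}{12}\sum_jy_j .$$

Since $\tilde G(y)\ge(\lambda/2)\tilde G(0)$, a minimizer exists and satisfies $\sum y_j=O(\log n)$. Differentiation gives

$$\sum_s\varphi_j(s)\ell_s\le\eta n/12,\qquad\text{with equality if }y_j>0.\tag{2.4}$$

Hence at most $24/\eta$ of the $y_j$ are positive, and $y_j=y_{j+1}=0$ for some $j$. Take $S=S_j$.

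Each $\varphi_j$ has Lipschitz constant at most $1/(nT^2)$. Thus $u_s/u_{s'}$ and $\tau_s/\tau_{s'}$ lie in $[1/2,2]$ when $|s-s'|\le n$. For $w\in\mathbb R^n$ and $0\le i<n$, let $\tilde w\in\mathbb R^{2n}$ be $w$ delayed by $i$ places and padded with zeros. Then $\tilde{\mathbf b}_{s-i}'\tilde w=\mathbf b_s'w$ for all $s$, so $\tilde w'\tilde G\tilde w\le2w'Gw$. Therefore

$$u_s\mathbf b_s'G^{-1}\mathbf b_s=\sup_{w\ne0}\frac{u_s(\mathbf b_s'w)^2}{w'Gw}\le4\ell_{s-i}.$$

Average over $i$. At most three of the $\varphi_j$ are nonzero on $n$ consecutive integers, so (2.4) bounds the average by $\eta$. □

**Proof of Theorem 1.** Let $U_s$ be the label attached to $\zeta_{-s}$ by B1. By Markov's inequality, $P(I(U_s)>y)\le(y_0/y)^a$ for some $y_0$. Using the labels and independent randomization, we can construct i.i.d. variables $r_s$ such that

$$P(r_s\le x)=x^a\quad(0<x\le1),\qquad I(U_s)\le y_0/r_s .$$

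Apply Lemma 4 with $\eta=a/8$ and $D=2/a$. Note that $J$ does not depend on $\varepsilon$. Define

$$H=\sum_s(r_su_s+\lambda\tau_s)\mathbf b_s\mathbf b_s',\qquad w=H^{-1}\mathbf 1,\qquad c_s=c_s(w),$$

$$F=\mathbf 1'w=\sum_s(r_su_s+\lambda\tau_s)c_s^2 .\tag{2.5}$$

For each $n$ the variable $F$ is bounded, because $\lambda>0$. We shall prove

$$EF\le CT^{2J}/v_n .\tag{2.6}$$

*Step 1: small eigenvalues.* Put $\mathbf a_s=u_s^{1/2}G^{-1/2}\mathbf b_s$ and $\bar H=G^{-1/2}HG^{-1/2}$. Then $|\mathbf a_s|^2\le\eta$ and $\sum\mathbf a_s\mathbf a_s'\le \mathrm{Id}$. For $0<x\le1$,

$$\bar H\ge x(\mathrm{Id}-M_x),\qquad M_x=\sum_s1\{r_s\le x\}\,\mathbf a_s\mathbf a_s' .$$

So the number of eigenvalues of $\bar H$ below $x/2$ is at most the number of eigenvalues of $M_x$ above $1/2$.

For independent positive semidefinite matrices $Z_s$ of norm at most $\eta$, and $t\ge0$, Tropp (2012, Lemmas 3.4 and 5.8) gives

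$$E\operatorname{tr}\exp\Big(t\sum Z_s\Big)\le\operatorname{tr}\exp\Big(\eta^{-1}(e^{t\eta}-1)\sum EZ_s\Big).$$

This extends to our infinite sum by monotone convergence. Taking $e^{t\eta}=x^{-a}$, we find that the expected number of eigenvalues of $M_x$ above $1/2$ is at most $e^{-t/2}ne^{1/\eta}=Cnx^4$. Summation over $x=2^{-k}$ yields $E\operatorname{tr}\bar H^{-3}\le Cn$.

Put $p_s=u_s\mathbf b_s'H^{-1}\mathbf b_s=\mathbf a_s'\bar H^{-1}\mathbf a_s$. Jensen's inequality gives $p_s^3\le\mathbf a_s'\bar H^{-3}\mathbf a_s$, and therefore

$$\sum_sEp_s^3\le Cn.\tag{2.7}$$

*Step 2: leaving one weight out.* Let $H_s$ be $H$ with $r_s$ replaced by 0. The variables $q_s=u_s\mathbf b_s'H_s^{-1}\mathbf b_s$ and $c_s^\circ=\mathbf b_s'H_s^{-1}\mathbf 1$ are independent of $r_s$. By the Sherman–Morrison formula,

$$p_s=\frac{q_s}{1+r_sq_s},\qquad c_s=\frac{c_s^\circ}{1+r_sq_s}.$$

Given $q_s\ge1$, the event $r_s\le1/q_s$ has probability at least $1/q_s$, and on it $p_s\ge q_s/2$. Hence $Eq_s^2\le1+8Ep_s^3$. Independence also gives

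$$E|c_s|\le E|c_s^\circ|=CE\big(r_s^{1/2}|c_s^\circ|\big)\le CE\big(r_s^{1/2}|c_s|(1+q_s)\big).$$

On $[S,ST^2]$ we have $u_s=\tau_s\ge1/2$. The Cauchy–Schwarz inequality, (2.5) and (2.7) now give

$$E\sum_{S\le s\le ST^2}|c_s|\le C(EF)^{1/2}(ST^2)^{1/2}.$$

Moreover, $n^{-D}\|w\|_*\le F^{1/2}$ by (2.5). Taking expectations in (2.3), we obtain

$$EF\le\Big(\frac{C(nT^{2J})^{1/2}}{nb_n}+1\Big)(EF)^{1/2}.$$

In view of (2.1), this proves (2.6).

*Step 3: two hypotheses.* Let $\Omega$ be the event that $r_s\ge\lambda\tau_s$ for all $s\ge-n$. Then $P(\Omega^c)\le C\lambda^an^2\to0$. Put $\gamma_s=(r_su_s+\lambda\tau_s)c_s$. We have $\sum_s\gamma_s\mathbf b_s=Hw=\mathbf 1$, so adding $\mu\gamma_s$ to each $\zeta_{-s}$ adds $\mu$ to every observation. On $\Omega$,

$$\sum_s\gamma_s^2I(U_s)\le3y_0F .$$

Condition on all pairs $(U_s,r_s)$. The $\gamma_s$ are then fixed and the innovations remain independent. The squared Hellinger distance between a density with information $I$ and its translate by $x$ is at most $x^2I/4$. Squared Hellinger distance is subadditive over products, and total variation is at most the Hellinger distance. Writing $P_\mu$ for the law of the sample and removing the conditioning, we get

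$$\|P_\mu-P_0\|_{TV}\le P(\Omega^c)+C|\mu|(EF)^{1/2}.$$

By (2.6), this is at most $1/2$ when $\mu^2=cv_nT^{-2J}$ with $c$ small. Le Cam's two-point inequality gives

$$R_n\ge\tfrac18\int(f_\mu-f_0)^2\ge c\mu^2\ge cv_n\exp(-2J\varepsilon\sqrt{\log n}).$$

Since $\varepsilon$ is arbitrary and $J$ does not depend on it, the theorem follows. □

**Proof of Theorem 2.** We take $b_j$ to be a sparse sum of exponentials, so that a filter of moderate size removes most of the effect of the unobserved past. The endpoint in B2 is then used to remove $\zeta_1,\dots,\zeta_n$. The use of geometrically spaced nodes to obtain root-exponential rates goes back to Newman (1964).

Enlarging $\varepsilon_n$, we may assume that it is nonincreasing and at least $(\log n)^{-1/4}$ for $n\ge2$. In this proof put

$$T=\exp(\varepsilon_n^{3/4}\sqrt{\log n}).$$

Then $T=n^{o(1)}$, and $T$ exceeds every power of $\log n$. It suffices to obtain mean squared error $O(v_nT^{-\theta/2})$.

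*Step 1: the coefficients.* Let $m_i=\lceil1/\varepsilon_{i+2}\rceil$. Arrange the numbers $\exp(-i-l/m_i)$, where $i\ge0$ and $0\le l<m_i$, as $\sigma_0>\sigma_1>\cdots$. Then $\sigma_{k+1}/\sigma_k\to1$. Choose a positive increasing function $V$ on $(0,1]$ with $V(x)\sim x^{1-d}L_0(1/x)/\Gamma(2-d)$ as $x\downarrow0$. Define

$$\nu_k=V(\sigma_k)-V(\sigma_{k+1}),\qquad b_j=\sum_k\nu_ke^{-\sigma_kj}\quad(j\ge0).$$

Since $\sum_{\sigma_k\le x}\nu_k\sim V(x)$, Karamata's theorem gives $b_j\sim L_0(j)j^{d-1}$, as required.

Let $\Psi=(b_{t-i})_{1\le t,i\le n}$ and $\Pi=\sum_{s\ge0}\mathbf b_s\zeta_{-s}$. The vector of observations is

$$X=\mu\mathbf 1+\Pi+\Psi(\zeta_1,\dots,\zeta_n)'.$$

*Step 2: the filter.* We construct a deterministic $w\in\mathbb R^n$ such that

$$\mathbf 1'w=1,\qquad\max_t|w_t|\le n^{-1+o(1)},\qquad E(w'\Pi)^2\le Cv_nT^{-\theta/2},\qquad w'\Psi\mathbf 1=0.\tag{2.8}$$

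Let $N$ be either $\lceil nT\rceil$ or $\lceil nT^2\rceil$. The set $\mathcal K=\{k:1/N\le\sigma_k\le(\log n)^2/n\}$ has $M=O(\varepsilon_n^{-1}\log T)$ elements. Thus $M\log T=o(\log n)$. With $m=\lfloor n/(2M+2)\rfloor$, define $w$ by

$$\sum_{t=1}^nw_tz^t=z^{\lceil n/2\rceil}\,\frac{1+z+\dots+z^{m-1}}m\prod_{k\in\mathcal K}\frac{z^m-e^{-\sigma_km}}{1-e^{-\sigma_km}} .$$

Then $\mathbf 1'w=1$. The denominators in the product are at least $m/(2N)$, so $\max|w_t|\le m^{-1}(4N/m)^M=n^{-1+o(1)}$. Substituting $z=e^{-\sigma_k}$ shows that

- $W(-\sigma_k)=0$ for $k\in\mathcal K$;
- $|W(-\sigma_k)|\le n^{-1}$ for $\sigma_k>(\log n)^2/n$, because $w_t=0$ for $t<n/2$;
- $0\le W(-\sigma_k)\le1$ and $1-W(-\sigma_k)\le CMN\sigma_k$ for $\sigma_k<1/N$.

For $s\ge0$ it follows that

$$|c_s(w)|=\Big|\sum_k\nu_kW(-\sigma_k)e^{-\sigma_ks}\Big|\le e\,b_{s+N}+n^{-1}b_s .$$

Hence $E(w'\Pi)^2\le CNb_N^2+Cn^{-2}\le Cv_nT^{-\theta/2}$.

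To obtain the last property in (2.8), note that

$$w'\Psi\mathbf 1=\sum_k\nu_k\frac{1-W(-\sigma_k)}{1-e^{-\sigma_k}} .$$

All terms are nonnegative, and those with $1/N\le\sigma_k\le2/N$ contribute at least $cNb_N$. Also $1-W(-\sigma_k)\le CM(1-e^{-N\sigma_k})$ for all $k$. So the sum is at most $CM\sum_{j<N}b_j\le CMNb_N$.

Let $w^{(1)},w^{(2)}$ correspond to the two choices of $N$, and put $\kappa_i=(w^{(i)})'\Psi\mathbf 1$. These bounds give $\kappa_1/\kappa_2\le CT^{-d/2}\log n\to0$. Therefore $w=(\kappa_2w^{(1)}-\kappa_1w^{(2)})/(\kappa_2-\kappa_1)$ has all four properties in (2.8).

*Step 3: removing the recent innovations.* Put $\xi_t=\zeta_t-x_0\ge0$ and $Y=\Psi^{-1}X$. Then

$$Y=g+\xi,\qquad g=x_0\mathbf 1+\Psi^{-1}(\mu\mathbf 1+\Pi).$$

The entries of $\Psi^{-1}$ are bounded by $1/b_0$. Indeed, since $b_j$ decreases to 0, the coefficients of $b_0/\{(1-z)\sum b_jz^j\}$ form a renewal sequence and lie in $[0,1]$.

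Let $\mathcal P\subset\mathbb R^n$ consist of the vectors that are polynomials in $t$ of degree at most $(\log n)^2$ on each block $2^i\le t<2^{i+1}$. The space $\mathcal V=\mathbb R\mathbf 1+\Psi^{-1}\mathcal P$ has dimension $O(\log^3n)$.

The function $x\mapsto\sum_k\nu_ke^{-\sigma_k(x+s)}$ is analytic and bounded by $b_s$ for $\operatorname{Re}x>0$. Taylor expansion at $3\cdot2^{i-1}$ on the $i$th block therefore approximates $\mathbf b_s$ by an element of $\mathcal P$, with coordinatewise error at most $Cb_s3^{-\log^2n}$. Hence $E\operatorname{dist}(g,\mathcal V)^2$ decreases faster than any power of $n$. As $\mathbf 1\in\mathcal V$, with probability $1-O(n^{-1})$ there is $g^*\in\mathcal V$ with $0\le g_t-g_t^*\le1/n$ for all $t$.

We use a linear programming estimator, as in boundary regression (cf. Hall and Van Keilegom, 2009). Let $\hat g$ maximize $\mathbf 1'v$ over $v\in\mathcal V$ subject to $v_t\le Y_t$ for all $t$, choosing the maximizer of least Euclidean norm. Since $g^*$ is feasible, $\Delta=\hat g-g^*$ satisfies

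$$\sum_t\Delta_t\ge0,\qquad\Delta_t\le\xi_t+1/n .$$

With probability $1-O(n^{-1/5})$ we also have $\max\xi_t\le n^{2/5}$, and then $\sum|\Delta_t|\le2\sum\Delta_t^+\le n^2$.

Take a $(1/n)$-net, in the maximum norm, of the ball of radius $n^2$ in $\mathcal V$. It can be chosen with $\exp\{O(\log^4n)\}$ points. For a net point $v$ put $z_t=\min\{1,(v_t-3/n)^+\}$. We may assume $1\le\alpha<2$ in B2, and then

$$P(v_t\le\xi_t+2/n\text{ for all }t)\le\exp\Big(-c\sum_tz_t^\alpha\Big).$$

By a union bound, outside an event of probability $O(n^{-1})$ the net point nearest to $\Delta$ has $\sum z_t^\alpha\le\log^5n$. If $z_t<1$, then $\Delta_t^+\le z_t+4/n$. There are at most $\log^5n$ other indices. Hölder's inequality now shows that, with probability $1-O(n^{-1/5})$,

$$\sum_t|\hat g_t-g_t|\le C(n^{1-1/\alpha}+n^{2/5})\log^5n\le n^{1/2-c}.\tag{2.9}$$

*Step 4: the estimator.* Put $\tilde\mu=w'\Psi\hat g$. By (2.8),

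$$\tilde\mu-\mu=w'\Pi+w'\Psi(\hat g-g).$$

The entries of $w'\Psi$ are at most $n^{d-1+o(1)}$ in absolute value. Under (2.9), the square of the last term is therefore at most $v_nn^{-c}$.

Let $\hat\mu_n$ be the point of $[\bar X_n-T\sqrt{v_n},\,\bar X_n+T\sqrt{v_n}]$ nearest to $\tilde\mu$. If this interval contains $\mu$, then $|\hat\mu_n-\mu|\le\min(|\tilde\mu-\mu|,2T\sqrt{v_n})$. Otherwise $|\hat\mu_n-\mu|\le2|\bar X_n-\mu|$. Rosenthal's inequality gives $E|\bar X_n-\mu|^3\le Cv_n^{3/2}$. Hence, uniformly in $\mu$,

$$E(\hat\mu_n-\mu)^2\le Cv_n\big(T^{-\theta/2}+n^{-c}+T^2n^{-1/5}+T^{-1}\big)=O(v_nT^{-\theta/2}).\qquad\square$$

## 3. Corollaries

We first return to the kernel estimator, allowing any $K\in\mathscr L^1\cap\mathscr L^2$ with $\int K=1$. The second term in (1.3) comes from a random translation of $f$ by $\bar X_n-\mu$. This suggests the estimator

$$\tilde f_n(x)=f_n(x+\bar X_n-\hat\mu_n).$$

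**Corollary 1.** *Let $(b_j)$ and $\hat\mu_n$ be as in Theorem 2. For every innovation law satisfying (1.2) and B2,*

$$\operatorname{MISE}(\tilde f_n)=O\big(\operatorname{MISE}(f_n^0)\big)+o\big(v_n\exp(-\varepsilon_n\sqrt{\log n})\big).$$

*The first term may be omitted if $K$ is a compactly supported kernel of order $k$, $h_n=n^{-1/(2k+1)}$ and $\theta<2k/(2k+1)$.*

In particular, the kernels in (1.3) suffice for $\theta<4/5$.

**Proof.** Since $\|f(\cdot-x)-f\|_2\le|x|\,\|f'\|_2$, it is enough to show that

$$E\int\{f_n(x)-f(x-\bar X_n+\mu)\}^2dx=O\big(\operatorname{MISE}(f_n^0)+v_nn^{-c}\big).\tag{3.1}$$

We follow the martingale method of Ho and Hsing (1996) and Wu and Mielniczuk (2002). Take $\mu=0$. Let $\phi$ and $\chi$ be the characteristic functions of $X_1$ and $\zeta_0$, and let $\omega$ be the Fourier transform of $K$. Put $Z_t(u)=e^{iuX_t}-\phi(u)-iu\phi(u)X_t$. The difference in (3.1) has Fourier transform

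$$\omega(h_nu)\bar Z_n(u)+\omega(h_nu)\phi(u)\big(1+iu\bar X_n-e^{iu\bar X_n}\big)+(\omega(h_nu)-1)\phi(u)e^{iu\bar X_n}.$$

The third term gives the integrated squared bias of $f_n^0$. Since $|1+ix-e^{ix}|\le2|x|^{3/2}$, the second contributes $O(v_n^{3/2})$.

For the first term, let $\mathcal F_t$ be generated by the $\zeta_s$ with $s\le t$. Write $Z_t=\sum_{j\ge0}D_{t,j}$, where $D_{t,j}=E(Z_t|\mathcal F_{t-j})-E(Z_t|\mathcal F_{t-j-1})$. With $X_{t,j}=\sum_{l\ge j}b_l\zeta_{t-l}$,

$$D_{t,j}=\prod_{l<j}\chi(ub_l)\,\Big[e^{iuX_{t,j+1}}\big(e^{iub_j\zeta_{t-j}}-\chi(ub_j)\big)-iub_j\zeta_{t-j}Ee^{iuX_{t,j}}\Big].$$

The $L^2$ norm of the bracket is at most $C|ub_j|^{3/2}+Cu^2|b_j|(\sum_{l\ge j}b_l^2)^{1/2}$. By (1.2), the product is $O((1+|u|)^{-3})$ for $j$ beyond a fixed $j_0$. For such $j$, and some $0<c<d$,

$$\|D_{t,j}\|_2\le C(1+|u|)^{-1}j^{d-1-c}.$$

For $j\le j_0$ the norms are bounded uniformly in $u$. Terms with different values of $t-j$ are orthogonal, so

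$$E|\bar Z_n(u)|^2\le Cn^{-1}+C(1+|u|)^{-2}n^{-\theta-2c}.$$

Multiply by $|\omega(h_nu)|^2$ and integrate. This proves (3.1), because $\operatorname{MISE}(f_n^0)\ge c/(nh_n)$. The last assertion follows from the standard bound $\operatorname{MISE}(f_n^0)=O(n^{-2k/(2k+1)})$ and Remark 2.1(b). □

The second corollary describes all possible gains over the variance of the sample mean.

**Corollary 2.** *Fix $0<\theta<1$ and the innovation law.*

*(a) If this law has finite Fisher information, then $R_n\asymp v_n$ for all coefficients of the form (1.1).*

*(b) Suppose that B1 and B2 hold and $E|\zeta_0|^3<\infty$. Let $\Lambda_n\ge1$. There are coefficients of the form (1.1) with $R_n=O(v_n/\Lambda_n)$ if and only if*

$$\log\Lambda_n=o(\sqrt{\log n}).$$

Part (a) covers normal innovations and standardized gamma innovations of shape greater than 2. Part (b) covers the standardized uniform and exponential laws, and all gamma shapes less than 2.

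**Proof.** (a) The estimator $f_{\bar X_n}$ gives $R_n\le v_n\int f'^2$. For the converse, let $\Sigma=\sum_s\mathbf b_s\mathbf b_s'$, $w=\Sigma^{-1}\mathbf 1$ and $\gamma_s=c_s(w)$. Then $\sum\gamma_s\mathbf b_s=\mathbf 1$. Lemma 2 with $\sigma=0$ gives

$$\sum\gamma_s^2=\mathbf 1'w\le Cv_n^{-1/2}\Big(\sum\gamma_s^2\Big)^{1/2}.$$

Thus $\sum\gamma_s^2\le C/v_n$, and the two-point argument in the proof of Theorem 1 yields $R_n\ge cv_n$.

(b) Necessity follows from Theorem 1. For sufficiency, apply Theorem 2 with $\varepsilon_n=(1+\log\Lambda_n)/\sqrt{\log n}$ and use the estimator $f_{\hat\mu_n}$. □

**Remark 3.1.** It is essential in Theorem 1 that $\mu$ is unknown. The proof of (3.1) uses only (1.1) and (1.2). Under these conditions, if $\mu$ is known, $f_n(\cdot+\bar X_n-\mu)$ gains a power of $n$ on $v_n$ for a suitable kernel and bandwidth. Condition B1 is stronger than the characteristic function condition in (1.2), and we do not know whether Theorem 1 holds under (1.2) alone.
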